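# Deterministic Projection Complexity of Lipschitz Convex Objectives: A Characterization up to Logarithms, Linear Hard Instances, and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many Euclidean projections are needed to minimize a given convex function $F$ when all work between projections is free. The function is known and $G$-Lipschitz. The feasible set is an unknown closed convex set within distance $D$ of a given feasible point, and it may involve slack variables on which $F$ does not depend. For every such $F$, we show that the number of projections that deterministic methods need for accuracy $\varepsilon$ is

$$
\sup_x\ \inf_{\delta>0}\Big\{\mathrm{sfat}\big(\partial_\varepsilon F(x),\delta\big)+(D\delta/\varepsilon)^2\Big\},
$$

up to additive and multiplicative terms polylogarithmic in $GD/\varepsilon$ and independent of the dimension. Here $\partial_\varepsilon F$ is the $\varepsilon$-subdifferential and $\mathrm{sfat}$ is the sequential fat-shattering dimension. The lower bound uses only linear equalities and the radius bound. So for each objective separately, arbitrary convex constraints are at most polylogarithmically harder than linear ones. The upper bound rests on a cutting-plane theorem for arbitrary compact convex sets, and we do not claim that the resulting method is computationally efficient. We evaluate the formula for several objectives and give an application to federated optimization.

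## 1 Introduction

Many constrained problems combine an objective that is cheap to work with and a feasible set that is expensive to access. Projected gradient descent pays for a projection at every step. Li and Zhang [1] proposed to delay the projection and to judge a method by its *projection complexity*. Their analysis needs the projection to be additive, which, as they showed, holds only for subspaces. They asked whether delay also works for other feasible sets, whether it can be combined with proximal steps, and whether it can attain the optimal number of projections.

For whole classes of objectives much is known. On any closed convex set, $O(\sqrt{LD^2/\varepsilon})$ projections suffice for $L$-smooth convex functions [2], and $O(GD/\varepsilon)$ suffice for $G$-Lipschitz ones [3]. ProxSkip [4] needs $\widetilde O(\sqrt\kappa)$ projections in expectation at condition number $\kappa$. Lower bounds of these orders hold in related communication and proximal models [5, 6]. Recent lower bounds treat sparse projection oracles with free gradients [7] and pairs of unknown subspaces [8].

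These results describe the worst member of a class. They do not say how many projections a *particular* objective needs. Nor do they say whether an objective that is easy under linear constraints stays easy under inequalities. We answer both questions for deterministic methods, in the model of Section 2.

### 1.1 Examples of Objectives

**Example 1: Maximum residual.** The problem $\min_s\|As-b\|_\infty$ is the minimization of $F(x)=\|x\|_\infty$ subject to $x=As-b$. The data lie in the constraint, and $s$ is a slack variable. Although $\|\cdot\|_\infty$ and $\|\cdot\|_2$ have the same Lipschitz constant, their projection complexities differ polynomially.

**Example 2: Logistic regression.** With features of norm at most one, the Hessians of the average logistic loss are dominated by one matrix of trace at most $1/4$. The smoothness constant does not record this.

**Example 3: Best path in a tree.** Attach a variable to each internal node of a binary tree of depth $k$, and let

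$$
F(x)=\max_{\sigma\in\{\pm1\}^k}\frac1{\sqrt k}\sum_{t=1}^k\sigma_t\,x_{\sigma_1\cdots\sigma_{t-1}}. \tag{1}
$$

This objective is hard because each decision determines which variable matters next. The classical fat-shattering dimension misses this difficulty.

### 1.2 Motivation

If a feasible point $\hat x$ is $\eta$-optimal, then the optimal multiplier belongs to the known set $\partial_\eta F(\hat x)$. One projection, together with one proximal step, cuts a trial primal-dual pair away from the solutions [9]. Projection complexity should therefore be governed by the number of cuts needed to search this set.

Counting cuts is a classical problem. For a Euclidean ball, the count is controlled by the dimension or by the squared ratio of radius to margin. For general sets, Srebro and Sridharan [10] asked whether fat-shattering dimensions control it. Martínez-Rubio, Bullins, Guzmán and Molina [11] relate a game of this kind to the sequential dimension of Rakhlin, Sridharan and Tewari [12]. (We cite [10, 11] from memory, and no proof depends on them.) Related gains from non-Euclidean geometry appear in the matrix-vector complexity of games [13, 14].

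Multiscale arguments, such as those of [15], charge for the dimension at every scale above the margin. They can lose a polynomial factor even for a low-dimensional ball. A matching bound for each objective requires a count in terms of a *single* scale, and obtaining it is our main technical step.

### 1.3 Our Contribution

| Lipschitz convex objective | Bound from [2, 3] | This paper |
|---|---|---|
| Any $F$ | $O(GD/\varepsilon)$ | $\widetilde\Theta(N_F(\varepsilon))$, see Theorem 2.1 |
| $G\Vert x\Vert_2$ | $O(GD/\varepsilon)$ | $\widetilde\Theta(\min\{d,GD/\varepsilon\})$ |
| $G\Vert x\Vert_\infty$ | $O(GD/\varepsilon)$ | $\widetilde\Theta(\min\{d,(GD/\varepsilon)^{2/3}\})$ |
| Curvature at most $H$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ | $O(\sqrt{\lambda_1D^2/\varepsilon})$ | $\widetilde O(\min_j\{j+\sqrt{\lambda_jD^2/\varepsilon}\})$ |

*Table 1: Deterministic projection complexity over convex sets, with slack variables allowed. Logarithmic factors and additive constants are omitted.*

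- We give a method that uses $\widetilde O(1+N_F(\varepsilon))$ projections on every admissible convex set, where $N_F$ is the expression in the abstract (Section 3).
- We prove that any compact convex set can be searched with a number of cuts nearly linear in its sequential dimension at one scale (Section 4).
- We prove a nearly matching lower bound for the same $F$ under linear constraints (Section 5). Thus, in this model, the failure of additivity noted in [1] costs only logarithms.
- We derive rates for concrete objectives and a sum rule, and we show that the classical fat-shattering dimension cannot replace the sequential one (Section 6).

## 2 The Problem Setup and Notation

All spaces are finite-dimensional and Euclidean, and $B$ is the unit ball. The letters $C,c$ denote positive absolute constants that may change between lines.

Fix a convex $G$-Lipschitz function $F:\mathbb R^d\to\mathbb R$, a radius $D$, and $0<\varepsilon\le GD$. For $w=(x,s)\in\mathbb R^d\times\mathbb R^{d'}$ we write $F(w)=F(x)$. An *instance* consists of an integer $d'\ge0$, a point $w_0$, and a closed convex set $\mathcal C$ with

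$$
w_0\in\mathcal C\subset w_0+DB\subset\mathbb R^{d+d'}.
$$

It is *linear* if $\mathcal C$ is the intersection of this ball with an affine subspace.

A method knows $F,D,d'$ and $w_0$. It accesses $\mathcal C$ only through the projection $\mathcal P_{\mathcal C}$, and its other computations are unrestricted. It must return $w\in\mathcal C$ with $F(w)\le\min_{\mathcal C}F+\varepsilon$.

**Definition 2.1 (Projection complexity).** $\mathbb P_{\rm cvx}(F,\varepsilon)$ is the least $R$ such that a deterministic method solves every instance with at most $R$ projections. $\mathbb P_{\rm lin}(F,\varepsilon)$ is the same quantity for linear instances.

**Definition 2.2 (Shattering [12]).** A set $Z$ shatters a tree of depth $k$ with margin $\alpha$ if there are $v_t\in B$ and $c_t\in\mathbb R$, depending on $\sigma_1,\dots,\sigma_{t-1}$, such that each $\sigma\in\{\pm1\}^k$ has a point $z_\sigma\in Z$ with

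$$
\sigma_t(\langle v_t,z_\sigma\rangle-c_t)\ge\alpha\qquad(t=1,\dots,k).
$$

The largest such $k$ is $\mathrm{sfat}(Z,\alpha)$. Requiring $v_t,c_t$ to be independent of $\sigma$ gives $\mathrm{fat}(Z,\alpha)$.

Recall that $\partial_\varepsilon F(x)$ is the set of $y$ with $F(u)\ge F(x)+\langle y,u-x\rangle-\varepsilon$ for all $u$. It is a compact convex subset of $GB$. Put

$$
N_F(\varepsilon)=\sup_{x}\inf_{\delta>0}\big\{\mathrm{sfat}(\partial_\varepsilon F(x),\delta)+(D\delta/\varepsilon)^2\big\}.
$$

Throughout, $\ell_0$ is a sufficiently large absolute integer.

**Theorem 2.1 (Characterization).** *Let $\ell=\ell_0+\lceil2\log(GD/\varepsilon)\rceil$. For every convex $G$-Lipschitz $F$,*

$$
\frac{c\,N_F(\varepsilon)}{\ell}-2\ \le\ \mathbb P_{\rm lin}(F,\varepsilon)\ \le\ \mathbb P_{\rm cvx}(F,\varepsilon)\ \le\ C\ell^{22}\big(1+N_F(\varepsilon)\big).
$$

This combines Theorems 3.3 and 5.1. We have not optimized the exponent 22. The notation $\widetilde O,\widetilde\Theta$ hides powers of $\ell$, and also of $\log 2d$ in the $\ell_1$ and $\ell_\infty$ examples.

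**Remark 2.1.** The upper bound holds for every $d'$, including zero. The lower bound against $R$ projections uses $2R+4$ slack variables. They cannot be dropped in general: without them, one projection of the origin minimizes $\|x\|_2$.

## 3 A Delayed Projected Method for Convex Constraints

### 3.1 The Algorithm

Between projections, the method plays the following game.

**Definition 3.1 (Cutting game).** Let $Z$ be compact and convex. In rounds $t=1,\dots,T$, a player chooses $z_t\in Z$ and an opponent replies with $g_t\in B$. The player wins with margin $\Delta$ if no $z\in Z$ satisfies $\langle g_t,z-z_t\rangle\ge\Delta$ for all $t$.

Algorithm 1 uses the separating hyperplanes of projective splitting [9] as the opponent's replies. Its final weights are an accuracy certificate in the sense of [16].

> **Algorithm 1: DP-Cut**
>
> **Input:** a finite convex function $h$, compact convex sets $X,Y$, a step size $\gamma$, and a $T$-round strategy on $Z=\gamma^{-1}X\times Y$.
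>
> For $t=1,\dots,T$:
> 1. Obtain $z_t=(w_t/\gamma,y_t)$ from the strategy.
> 2. Compute $p_t=\mathcal P_{\mathcal C}(w_t-\gamma y_t)$ and $q_t=\mathrm{prox}_{\gamma h}(w_t+\gamma y_t)$.
> 3. Put $r_t=(p_t+q_t-2w_t,\ p_t-q_t)$ and $\psi_t(z)=\langle r_t,z-z_t\rangle-\|r_t\|^2/(2\gamma)$.
> 4. Reply with $g_t=r_t/\|r_t\|$, or with $0$ if $r_t=0$.
>
> **Return** $\bar p=\sum_t\lambda_tp_t$, where the probability vector $\lambda$ minimizes $\max_Z\sum_t\lambda_t\psi_t$.

Algorithm 2 places this routine inside the $\varepsilon$-descent scheme of Bertsekas and Mitter [17].

> **Algorithm 2: DP-Descent**
>
> Set $\hat w=w_0$ and $\eta=GD/4$. While $4\eta>\varepsilon$:
> 1. Put $X=w_0+DB$, $Y=\partial_\eta F(\hat w)$, and $h(w)=\max_{y\in Y}\langle y,w-\hat w\rangle$.
> 2. Use DP-Cut to find $\bar p\in\mathcal C$ with $h(\bar p)<\min_{\mathcal C\cap X}h+\eta$.
> 3. Replace $\hat w$ by a minimizer of $F$ on the segment $[\hat w,\bar p]$, and $\eta$ by $3\eta/4$.
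>
> **Return** $\hat w$.

### 3.2 Convergence Analysis

**Theorem 3.1 (Cutting theorem).** *Let $\ell\ge\ell_0$ be an integer, and let $Z$ be compact and convex with diameter at most $e^\ell\delta$. The player can win with margin $\ell^2\delta$ in $\ell^{12}(1+\mathrm{sfat}(Z,\delta))$ rounds.*

A cut with a long normal $r_t$ is automatically deep. A cut with a short normal already certifies accuracy near $z_t$. Balancing the two effects gives the next result.

**Theorem 3.2 (One stage).** *Let $\ell\ge\ell_0$ be an integer. Suppose that $Y$ contains all subgradients of $h$, that $\operatorname{diam}X\le e^\ell\delta'$, and that $\operatorname{diam}Y\le e^\ell\delta$. With $\gamma=\delta'/\delta$ and a suitable strategy, DP-Cut uses at most*

$$
C\ell^{13}\big(1+\mathrm{sfat}(X,\delta')+\mathrm{sfat}(Y,\delta)\big)
$$

*projections. It returns $\bar p\in\mathcal C$ with $h(\bar p)<h(w)+8\ell^4\delta\delta'$ for all $w\in\mathcal C\cap X$.*

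Given $X$ and $Y$, this routine accesses $h$ only through one proximal step per projection.

**Theorem 3.3 (Upper bound).** *With $\ell$ as in Theorem 2.1, DP-Descent solves every instance with at most $C\ell^{22}(1+N_F(\varepsilon))$ projections.*

## 4 Winning the Cutting Game via Deflation

The difficulty in Theorem 3.1 is that $Z$ may have the same dimension at the scale $\delta$ and at much larger scales. We show that, for a convex set, a low-dimensional subspace accounts for this.

**Lemma 4.1 (Deflation).** *In the setting of Theorem 3.1, put $n=1+\mathrm{sfat}(Z,\delta)$. There is a subspace $E$ of dimension at most $n\ell^2$ such that the projection $S'$ of $Z-Z$ onto $E^\perp$ satisfies*

$$
\mathrm{sfat}(S',\alpha)\le n\ell^9\delta/\alpha\qquad\text{for all }\alpha\ge4\delta.
$$

We first prove the analogue for $\mathrm{fat}$, using Pisier's inequality. We then average two independent leaves of a shattered tree. This doubles the depth and nearly halves the margin, and the bound for $\mathrm{fat}$ controls the interference between the two copies.

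To deduce Theorem 3.1, we turn a winning opponent into a random sequence of cuts with nonpositive conditional means. We rescale the cuts by their leverage scores, in the spirit of Vaidya [18]. The value of a rescaled cut is then a linear function on the product of $S'$, slightly enlarged, and a small $\ell_1$ ball. Both factors have dimension of order $1/\alpha$ at scale $\alpha$, so a multiscale count loses only logarithms.

## 5 Lower Bounds under Linear Constraints

**Theorem 5.1 (Lower bound).** *Let $\ell$ be as in Theorem 2.1, and suppose that $R+2\le cN_F(\varepsilon)/\ell$. For every deterministic method with $R$ projections, there is a linear instance with $d'=2R+4$ on which the output is infeasible or has error at least $2\varepsilon$.*

The proof uses a resisting oracle in the style of Nemirovsky [19]. The usual argument rotates the instance freely, which is impossible here because $F$ is fixed. Instead we keep a set of leaves of a shattered tree. After each query we extract a new direction from that set, and each extraction consumes only $O(\ell)$ bits.

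## 6 Applications

### 6.1 Evaluating the Formula

Two elementary tests are often enough.

**Proposition 6.1.** *Let $k\ge1$ be an integer and $r=\varepsilon k/D$.*

1. *If some $\partial_\varepsilon F(x)$ contains a $k$-dimensional ball of radius $r$, then $N_F(\varepsilon)\ge k$.*
2. *If every $\partial_\varepsilon F(x)$ is covered by at most $e^k$ balls of radius $r$, then $N_F(\varepsilon)\le C\ell k$.*

**Corollary 6.1.** *Let all objectives be convex and $G$-Lipschitz.*

1. *The entries for $G\|x\|_2$ and $G\|x\|_\infty$ in Table 1 hold.*
2. *Suppose that $F(x+u)\le F(x)+\langle\nabla F(x),u\rangle+\frac12u^\top Hu$ for all $x,u$, where $H\succeq0$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Then*
$$
\mathbb P_{\rm cvx}(F,\varepsilon)=\widetilde O\Big(\min_{j\ge1}\big\{j+\sqrt{\lambda_jD^2/\varepsilon}\big\}\Big)=\widetilde O\big(1+(D^2\operatorname{tr}H/\varepsilon)^{1/3}\big).
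$$
3. *$\mathbb P_{\rm cvx}(F_1+F_2,\varepsilon)=\widetilde O\big(1+\mathbb P_{\rm lin}(F_1,\varepsilon)+\mathbb P_{\rm lin}(F_2,\varepsilon)\big)$.*

For Example 2, the dependence on accuracy improves from $\varepsilon^{-1/2}$ to $\varepsilon^{-1/3}$ on every admissible convex set. Item 3 lets one analyze a loss and a regularizer separately.

**Proposition 6.2.** *For the objective (1), with $k\ge2$ and $\varepsilon=D/k$, we have $N_F(\varepsilon)\ge k$. Replacing $\mathrm{sfat}$ by $\mathrm{fat}$ in the definition of $N_F$ would give $O(k^{2/3}\log k)$.*

### 6.2 Federated Optimization

As in [1], a consensus constraint turns projections into communication rounds.

**Corollary 6.2.** *Suppose that $n$ devices hold convex $G$-Lipschitz functions on $\mathbb R^d$. Their average can be minimized to accuracy $\varepsilon$ over $\{\|x\|_1\le D\}$ in $\widetilde O((GD/\varepsilon)^{2/3})$ rounds, independently of $n$. In each round a device receives one vector, evaluates one proximal map, and returns one vector. The server's computation is unrestricted.*

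## 7 Conclusion and Discussions

For a known Lipschitz convex objective, with slack variables allowed, the sequential dimension of the approximate subdifferentials determines deterministic projection complexity up to logarithms. Linear constraints already attain it. Three questions remain.

**Randomized methods.** Theorem 5.1 is deterministic. We do not know the corresponding characterization for randomized methods.

**Efficient strategies.** Theorem 3.1 only proves that a strategy exists. We bound neither its running time nor the number of gradient evaluations in DP-Descent.

**No slack variables.** By Remark 2.1, the case $d'=0$ needs a different formula.

# Appendix

## A Useful Lemmas

A *predictor* is a sequence of real functions $f_t(v_1,\dots,v_t)$. It is *$\alpha$-correct* for $(z,v_1,\dots,v_T)$ if $|f_t-\langle v_t,z\rangle|<\alpha$ for all $t\le T$. Let $H_T(Z,\alpha)$ be the logarithm of the least size of a family that contains an $\alpha$-correct predictor for every element of $Z\times B^T$. Both $H_T$ and $\mathrm{sfat}$ are translation invariant and do not increase under orthogonal projection.

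The following facts are standard [12, 20]. We include proofs.

**Lemma A.1.** *Let $Z\subset\rho B$.*

1. *$\mathrm{sfat}(Z,\alpha)\le\rho^2/\alpha^2$.*
2. *On a tree shattered with margin $\alpha$, a predictor is $\alpha$-correct for at most one leaf. Hence $\mathrm{sfat}(Z,\alpha)\ge k$ implies $H_k(Z,\alpha)\ge k\log2$.*
3. *$H_T(Z,2\alpha)\le\mathrm{sfat}(Z,\alpha)\log\big(1+T(2+2\rho/\alpha)\big)$.*
4. *$H_T(Z+Z',\alpha+\alpha')\le H_T(Z,\alpha)+H_T(Z',\alpha')$. If $J$ translates of $Z'$ cover $Z$, then $H_T(Z,\alpha)\le\log J+H_T(Z',\alpha)$.*
5. *If $Z$ is the convex hull of $J$ points, then $J^j$ balls of radius $\rho/\sqrt j$ cover it for each integer $j\ge1$, and $H_T(Z,\alpha)\le C(\rho/\alpha)\log(2+JT\rho/\alpha)$.*
6. *If $Z,Z'$ have diameter at most $e^\ell\alpha$, with $\ell\ge1$, then $\mathrm{sfat}(Z+Z',4\alpha)\le C\ell\,(\mathrm{sfat}(Z,\alpha)+\mathrm{sfat}(Z',\alpha))$.*

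*Proof.* (1) For uniform signs, $k\alpha\le\mathbb E\langle\sum_t\sigma_tv_t,z_\sigma\rangle\le\rho\sqrt k$.

(2) At the node where two paths separate, their predictions agree and their values differ by at least $2\alpha$.

(3) Partition the line into intervals $[j\alpha,(j+1)\alpha)$. Maintain a set $S$, initially $Z$. Given $v_t$, call an interval $I$ *full* if $S_I=\{z\in S:\langle v_t,z\rangle\in I\}$ is nonempty and $\mathrm{sfat}(S_I,\alpha)=\mathrm{sfat}(S,\alpha)$. The indices of two full intervals differ by at most two, since otherwise $S$ would shatter a deeper tree. So one default prediction is within $3\alpha/2$ of every point of every full interval.

Specify a predictor by a list of at most $\mathrm{sfat}(Z,\alpha)$ pairs $(t,I)$. At a listed time it predicts the midpoint of $I$ and replaces $S$ by $S_I$. At other times it uses the default. For a given $z$, list the times at which its interval is not full. Each such time lowers the dimension, so the list is short enough, and its predictor is $2\alpha$-correct. Counting the lists gives the bound.

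(4) Add predictors, or add the linear function given by a translation.

(5) Given a point of the hull, average $j$ independent vertices with that mean. The mean squared error is at most $\rho^2/j$, which gives the cover (Maurey's argument). If $\rho<\alpha$, the zero predictor suffices. Otherwise take $j=\lceil\rho/\alpha\rceil$ and apply (1), (3) and (4).

(6) Let $k$ be the left side, so $k\le e^{2\ell}$ by (1). Apply (2), (4) and (3) with $T=k$. ∎

**Lemma A.2 (Published results).**

1. *(Pisier's inequality; [21, Section 14].) Suppose that a norm satisfies $\|z\|/\kappa\le\|z\|_*\le\|z\|$. If $z:\{\pm1\}^j\to\{\|\cdot\|_*\le1\}$ and $z_i=\mathbb E[\sigma_iz(\sigma)]$, then $\mathbb E\|\sum_i\sigma_iz_i\|_*\le C\log(1+\kappa)$.*
2. *([22].) Consider a class of $[-\rho,\rho]$-valued functions on $T$ points whose fat-shattering dimension at margin $\gamma/8$ is at most $j$. It has a partition into at most $\exp\big(C(1+j)\log^2(2+T\rho/\gamma)\big)$ cells of sup-norm diameter at most $\gamma$.*
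3. *([23, Chapter XI].) For finite convex functions, $\partial_\eta(F_1+F_2)(x)\subset\partial_\eta F_1(x)+\partial_\eta F_2(x)$, and*
$$
\max_{y\in\partial_\eta F(x)}\langle y,u\rangle=\inf_{t>0}\frac{F(x+tu)-F(x)+\eta}{t}.
$$

**Lemma A.3.** *$N_F$ is nonincreasing, $N_F(\eta/4)\le16N_F(\eta)$, and $N_F(\eta)\le2GD/\eta$.*

*Proof.* Let $\lambda\ge1$, $y_0\in\partial F(x)$ and $y\in\partial_{\lambda\eta}F(x)$. Averaging the defining inequalities gives $y_0+(y-y_0)/\lambda\in\partial_\eta F(x)$. Thus $\mathrm{sfat}(\partial_{\lambda\eta}F(x),\lambda\delta)\le\mathrm{sfat}(\partial_\eta F(x),\delta)$, which proves monotonicity. The second claim follows from $\partial_{\eta/4}F\subset\partial_\eta F$. For the third, use Lemma A.1(1) with $\delta^2=G\eta/D$. ∎

## B Proof of the Cutting Theorem

Rescale and translate so that $\delta=1$ and $0\in Z$. Put

$$
\rho=e^\ell,\quad S=Z-Z\subset\rho B,\quad n=1+\mathrm{sfat}(Z,1)\le2\rho^2,\quad M=n\ell^2,\quad \Theta=M\ell^2.
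$$

Every horizon and radius below is at most $e^{C\ell}$. The constants $C$ do not depend on $\ell_0$, which is chosen last. Lemma A.1(3,4) gives

$$
H_T(S,4)\le Cn\ell\le M/10\qquad(T\le2M). \tag{2}
$$

### B.1 Static Deflation

**Lemma B.1.** *There is a subspace $E$ with $\dim E<M$ such that the projection $S'$ of $S$ onto $E^\perp$ has the following property: if $1\le j\le M$ and $\mathrm{fat}(S',\gamma)\ge j$, then $j\gamma\le\Theta$.*

*Proof.* We collect vectors in blocks and let $E$ be their span, initially $\{0\}$. Suppose that the property fails for the current $E$. Then $S$ shatters some $v_1,\dots,v_j\in B\cap E^\perp$ with margin $\Theta/j$, where $j\le M$.

The image of $S$ under $z\mapsto(\langle v_i,z\rangle)_i$ contains $[-\Theta/j,\Theta/j]^j$. Indeed, for $a\in\mathbb R^j$ and $\sigma=\operatorname{sign}a$, the point $(z_\sigma-z_{-\sigma})/2\in S$ shows that the support function of the image at $a$ is at least $\Theta\|a\|_1/j$.

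So we can choose $z(\sigma)\in S$ with $\langle v_i,z(\sigma)\rangle=\Theta\sigma_i/j$. Put $\zeta_i=j\,\mathbb E[\sigma_iz(\sigma)]$, and let $\|\cdot\|_*$ be the norm with unit ball $S+B$. By Lemma A.2(1),

$$
\langle v_i,\zeta_{i'}\rangle=\Theta\,\mathbf 1_{i=i'},\qquad \mathbb E\Big\|\sum_i\sigma_i\zeta_i\Big\|_*\le C\ell j.
$$

Add these $\zeta_i$ to the collection and repeat.

Suppose that the collection reaches a size $M'\in[M,2M)$. Number its vectors consecutively and put $\zeta(\sigma)=\sum_{i\le M'}\sigma_i\zeta_i$. By the triangle and Markov inequalities, at least half of these $2^{M'}$ points lie in $C\ell M(S+B)$.

Each $v_i$ is orthogonal to all $\zeta_{i'}$ with $i'<i$. Hence, if $i$ is the last index at which $\sigma$ and $\sigma'$ differ,

$$
|\langle v_i,\zeta(\sigma)-\zeta(\sigma')\rangle|=2\Theta.
$$

We obtain $2^{M'-1}$ points of $S$, any two of which differ along some $v_i$ by at least $2\Theta/(C\ell M)-2\ge8$. Therefore $H_{M'}(S,4)\ge(M-1)\log2$, contradicting (2). So the process stops with fewer than $M$ vectors. ∎

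Taking $j=1$ shows that $S'\subset\Theta B$. Moreover, let $T\le M$, $v\in B^T$ and $\gamma\ge1$. By Lemma A.2(2), $S'$ has a partition into at most $J$ cells, on each of which every $\langle v_t,\cdot\rangle$ varies by at most $\gamma$, where

$$
\log(4J)\le C\ell^2(1+\Theta/\gamma). \tag{3}
$$

### B.2 Proof of Lemma 4.1

Call $(T,\alpha,h)$ *hard* if there is a finitely supported distribution on $S'\times B^T$ under which every predictor is $\alpha$-correct with probability at most $e^{-h}$. A union bound then gives $H_T(S',\alpha)\ge h$.

**Lemma B.2 (Doubling).** *If $(T,\alpha,h)$ is hard, $T\le M$ and $1\le\gamma<\alpha$, then $\big(2T,(\alpha-\gamma)/2,\,2h-\log(4J)\big)$ is hard, with $J$ as in (3).*

*Proof.* Draw $(z,v)$ and $(z',v')$ independently from the hard distribution. In the partition belonging to $v$, call a cell *heavy* if it contains $z'$ with probability at least $1/(2J)$. The event $\Omega$ that $z'$ lies in a heavy cell has probability at least $1/2$. We use the law of $((z+z')/2,v,v')$ conditioned on $\Omega$.

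Fix a predictor $f$. Let $\pi(z,v)$ be the probability over $z'$ that $2f$ is $\alpha$-correct for $z+z'$ on the first $T$ steps. For fixed $z'$, the functions $2f_t-\langle v_t,z'\rangle$ form a predictor for $(z,v)$. Thus $\mathbb E\pi\le e^{-h}$.

Suppose that $\Omega$ holds and that $f$ is $(\alpha-\gamma)/2$-correct for the average. Then $2f$ remains $\alpha$-correct on the first $T$ steps when $z'$ is replaced by any point of its cell. Hence $\pi(z,v)\ge1/(2J)$. This event depends only on $(z,v)$ and has probability at most $2Je^{-h}$.

For fixed $(z,v)$, the functions $2f_{T+t}-\langle v'_t,z\rangle$ form a predictor for $(z',v')$. So the last $T$ steps are correct with conditional probability at most $e^{-h}$. Multiplying and dividing by $\Pr(\Omega)$ gives the bound $4Je^{-2h}$. ∎

Now let $\alpha\ge4$ and $k=\mathrm{sfat}(S',\alpha)$. By (2) and Lemma A.1(2), $k<M$. Suppose that $k\alpha>n\ell^9=\Theta\ell^5$. Then $k\ge1$, so $S'\subset\Theta B$ gives $\alpha\le\Theta$, and therefore $k>\ell^5$.

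The triple $(k,\alpha,k\log2)$ is hard by Lemma A.1(2). Apply Lemma B.2 repeatedly, with $\gamma=\alpha_i/\ell$ at step $i$, until the horizon exceeds $M$. This takes at most $4\ell$ steps and gives

$$
T_i=2^ik\le2M,\qquad T_i\alpha_i=(1-1/\ell)^ik\alpha\ge\Theta\ell^5/100.
$$

In particular $\alpha_i\ge\ell^7/200$, so each application is allowed. By (3),

$$
\log(4J)\le C\ell^2(1+100T_i/\ell^4)\le CT_i/\ell^2.
$$

Each step therefore lowers $h_i/T_i$ by at most $C/\ell^2$. At the end, $h_i\ge(\log2-C/\ell)T_i\ge M/2$ and $\alpha_i\ge4$. This contradicts (2). ∎

### B.3 A Counting Lemma

**Lemma B.3.** *For $t\le T$, let $x_t,x'_t\in B$ be finitely valued random vectors that are independent and identically distributed given the past. Let $w\in W$ be a random vector, which may depend on the whole process. Then*

$$
\mathbb E\,\#\{t:\langle x_t,w\rangle\ge\alpha\}\le2\,\mathbb E\,\#\{t:\langle x'_t,w\rangle\ge\alpha/2\}+3H_{2T}(W,\alpha/4).
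$$

*The same holds with $x_t$ and $x_t'$ exchanged.*

*Proof.* Present each pair to the predictors in an order chosen by an independent fair coin. For a fixed predictor, let $I_t$ and $I'_t$ indicate that its outputs for $x_t$ and $x_t'$ are at least $3\alpha/4$. Given the past and the presented pair, either position is equally likely to hold $x_t$. Since $e^{0.4}+e^{-0.8}<2$, the process $\exp\big(0.4\sum_{s\le t}(I_s-2I'_s)\big)$ is a supermartingale.

By Jensen's inequality, the expected maximum of $\sum_t(I_t-2I'_t)$ over an optimal family is at most $2.5H_{2T}(W,\alpha/4)$. For a predictor that is $\alpha/4$-correct for $w$, the inequality $\langle x_t,w\rangle\ge\alpha$ implies $I_t=1$, and $I'_t=1$ implies $\langle x_t',w\rangle\ge\alpha/2$. This proves the claim. The argument is symmetric in the two sequences. ∎

### B.4 Proof of Theorem 3.1

Put $T=n\ell^{12}$, $\Delta=\ell^2$ and $\tau=\ell^{-4}$. The game has finite length, so one side has a winning strategy. Suppose that the opponent does.

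**Step 1: A finite tree of cuts.** At any position consistent with this strategy, a move $z_0\in Z$ and its reply $g$ define

$$
\phi(z)=\langle g,z-z_0\rangle-\Delta/2.
$$

Since $\phi(z_0)<0$, finitely many of the open sets $\{\phi<0\}$ cover $Z$. By the minimax theorem, there are probability weights $\pi_i$ on the corresponding functions with $\sum_i\pi_i\phi_i\le0$ on $Z$.

Taking these moves as children produces a finite tree of depth $T$. For each leaf we fix a *survivor* $z\in Z$, which satisfies $\phi_t(z)\ge\Delta/2$ along the whole path. All the functions satisfy $|\phi|\le3\rho/2$ on $Z$.

**Step 2: Rescaling.** Put $\hat z=(z,\rho)$ and $\hat g=(g,\phi(0)/\rho)$, so that $\phi(z)=\langle\hat g,\hat z\rangle$ and $\|\hat g\|\le2$. Let $E$ come from Lemma 4.1. Let $Q$ be multiplication by $1/\rho$ on $E\times\mathbb R$ and the identity on its orthogonal complement. Then $Q\hat z\in S'+2B$.

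Along each path define

$$
\Sigma_t=Q^2+\tau^2\sum_{s<t}a_sa_s^\top,\qquad
\omega_t=\min\big\{\tfrac18,\ (\hat g_t^\top\Sigma_t^{-1}\hat g_t)^{-1/2}\big\},\qquad a_t=\omega_t\hat g_t.
$$

Every round with $\omega_t<1/8$ multiplies $\det\Sigma_t$ by $1+\tau^2$, and no round decreases it. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Using the blocks $E\times\mathbb R$ and its complement, and $\|a_t\|\le1/4$, we get

$$
\log\det(Q^{-1}\Sigma_{T+1}Q^{-1})\le(M+1)\log(1+T\rho^2)+\tau^2T/16.
$$

So at most $CM\ell/\tau^2+T/8\le T/2$ rounds have $\omega_t<1/8$. Every survivor therefore satisfies

$$
\langle a_t,\hat z\rangle\ge0\ \text{ for all }t,\qquad T\Delta/32\le\sum_t\langle a_t,\hat z\rangle\le T\rho. \tag{4}
$$

**Step 3: New coordinates.** Consider any child of the node reached before round $t$. Let $a$ be its rescaled vector and put $u=\Sigma_t^{-1}a$. Define

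$$
x=\big(Qu,\ (\tau\langle a_s,u\rangle)_{s<t},\ 0,\dots,0\big),\qquad
w=\big(Q\hat z,\ (\tau\langle a_s,\hat z\rangle)_{s\le T}\big),
$$

where $w$ is formed from a complete path through that node and its survivor. Then

$$
\|x\|^2=a^\top\Sigma_t^{-1}a\le1,\qquad \langle x,w\rangle=u^\top\Sigma_t\hat z=\langle a,\hat z\rangle. \tag{5}
$$

This holds whether or not the path passes through that child.

**Step 4: A random path.** At each node draw two children independently, with probabilities proportional to $\pi_i/\omega_i$, where $\omega_i$ is the scaling factor of child $i$. Follow the first one. Let $x_t,x'_t$ be their vectors from Step 3.

By (4), there is $\Lambda\ge T\Delta/32$ such that $\sum_t\langle a_t,\hat z\rangle\in[\Lambda,2\Lambda)$ with probability at least $1/(C\ell)$. On this event let $w$ be as in Step 3, and otherwise put $w=0$. Then $w$ lies in the symmetric set

$$
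W=(S'+2B)\times\{\xi\in\mathbb R^T:\|\xi\|_1\le2\tau\Lambda\}.
$$

Lemma 4.1 and Lemma A.1(3–5) give

$$
H_{2T}(W,\alpha)\le C\Gamma/\alpha\quad(\alpha\ge32),\qquad \Gamma=n\ell^{10}+\tau\Lambda\ell.
$$

Put $U_t=\langle x_t,w\rangle$ and $U_t'=\langle x_t',w\rangle$. Both are at most $\rho$ in absolute value. Also $U_t\ge0$ and $\mathbb E\sum_tU_t\ge\Lambda/(C\ell)$.

Given the followed path, the second child keeps its original law. By (5), the conditional mean of $U'_t$ is therefore a nonnegative multiple of $\sum_i\pi_i\phi_i(z)\le0$. Hence $\mathbb E\sum_t(U'_t)_+\le\mathbb E\sum_t(U'_t)_-$.

Apply Lemma B.3 to $w$, and its exchanged form to $-w$. For $\alpha\ge128$ we obtain

$$
\mathbb E\,\#\{U_t\ge\alpha\}\le2\,\mathbb E\,\#\{U_t'\ge\alpha/2\}+C\Gamma/\alpha,\qquad
\mathbb E\,\#\{U_t'\le-\alpha\}\le C\Gamma/\alpha.
$$

Integrating over $128\le\alpha\le\rho$ gives

$$
\mathbb E\sum_tU_t\le128T+4\,\mathbb E\sum_t(U'_t)_-+C\Gamma\ell\le CT+C\Gamma\ell.
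$$

Consequently $\Lambda\le C\ell T+Cn\ell^{12}+C\Lambda/\ell$, so $\Lambda\le C\ell T$. For large $\ell_0$ this contradicts $\Lambda\ge T\ell^2/32$. ∎

## C Proof of the Upper Bound

### C.1 Proof of Theorem 3.2

By Lemma A.1(6), the set $Z=\gamma^{-1}X\times Y$ satisfies

$$
\mathrm{sfat}(Z,4\delta)\le C\ell\,\big(\mathrm{sfat}(X,\delta')+\mathrm{sfat}(Y,\delta)\big).
$$

Theorem 3.1, at scale $4\delta$, gives a winning strategy with margin $\Delta=4\ell^2\delta$ and the stated number of rounds. Put $\eta=\gamma\Delta^2/2=8\ell^4\delta\delta'$. If $\psi_t(z)\ge\eta$, then $r_t\ne0$ and

$$
\langle r_t,z-z_t\rangle\ge\eta+\|r_t\|^2/(2\gamma)\ge\Delta\|r_t\|.
$$

Since the player wins, $\max_Z\min_t\psi_t<\eta$. By the minimax theorem, the returned weights satisfy $\sum_t\lambda_t\psi_t<\eta$ on $Z$.

The vector $\nu_t=(w_t-p_t)/\gamma-y_t$ is normal to $\mathcal C$ at $p_t$, and $v_t=(w_t-q_t)/\gamma+y_t$ belongs to $\partial h(q_t)$. We have

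$$
\psi_t(w/\gamma,y)=\langle\nu_t,p_t-w\rangle+\langle v_t,q_t-w\rangle+\langle y,p_t-q_t\rangle,
$$

because both sides are affine in $(w/\gamma,y)$, with gradient $r_t$ and value $-(\|w_t-p_t\|^2+\|w_t-q_t\|^2)/\gamma$ at $z_t$.

Take $w\in\mathcal C\cap X$ and $y\in\partial h(\bar p)\subset Y$. The first term is nonnegative. The second is at least $h(q_t)-h(w)\ge h(\bar p)+\langle y,q_t-\bar p\rangle-h(w)$. Thus

$$
\psi_t(w/\gamma,y)\ge h(\bar p)-h(w)+\langle y,p_t-\bar p\rangle.
$$

Averaging gives $h(\bar p)-h(w)<\eta$. Finally, $\bar p\in\mathcal C$ by convexity. ∎

### C.2 Proof of Theorem 3.3

**Correctness.** Let $w^*$ be a minimizer and $e=F(\hat w)-F(w^*)$. Initially $e\le4\eta$. It suffices to show that a stage starting with $e\le4\eta$ ends with error at most $3\eta$. The line search cannot increase the error, so assume that $e>3\eta$.

We have $h(w^*)\le\eta-e$, and hence $h(\bar p)<-\eta$. Put $\varphi(t)=F(\hat w+t(\bar p-\hat w))-F(\hat w)$. By Lemma A.2(3), some $t>0$ has $\varphi(t)<-\eta(1+t)$. If $t\le1$, this point improves the objective by $\eta$. If $t>1$, convexity gives $\varphi(1)\le\varphi(t)/t<-\eta$. In both cases the line search gains at least $\eta$.

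**Cost.** There are $O(\ell)$ stages, each with $\eta>\varepsilon/4$. Slack coordinates only append zeros to the elements of $Y$. Choose $\delta\ge\eta/D$ with

$$
\mathrm{sfat}(Y,\delta)+(D\delta/\eta)^2\le N_F(\eta)+2.
$$

This is possible because raising a smaller $\delta$ to $\eta/D$ increases the left side by at most one. Put $\delta'=\eta/(8\ell^4\delta)$. By Lemma A.3,

$$
\operatorname{diam}Y/\delta\le8GD/\varepsilon,\qquad \operatorname{diam}X/\delta'\le16\ell^4\sqrt{8GD/\varepsilon+2},
$$

and both are at most $e^\ell$. Also $\mathrm{sfat}(X,\delta')\le64\ell^8(D\delta/\eta)^2$. By Theorem 3.2 and Lemma A.3, the stage costs at most $C\ell^{21}(1+N_F(\varepsilon))$ projections. ∎

## D Proof of Theorem 5.1

Put

$$
m=R+2,\qquad k=\lfloor N_F(\varepsilon)/4\rfloor,\qquad \delta=\frac{\varepsilon\sqrt k}{D},\qquad \xi=\frac{\delta}{32m},\qquad \beta=\frac{D\delta}{4\sqrt m}.
$$

For small $c$ we have $k\ge m\ell/(8c)\ge256m$, so $\beta\ge4\varepsilon$. Choose $\hat x$ at which the infimum defining $N_F(\varepsilon)$ exceeds $2k$. Then $\partial_\varepsilon F(\hat x)$ shatters a tree of depth $k$ with margin $\delta$. We identify its $2^k$ leaves with their witnesses $y$.

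**Two operations.** We keep a set $\mathcal L$ of live leaves and an orthonormal list $\mathcal Q$ of at most $2m$ vectors.

To *pin* a unit vector $u\perp\mathcal Q$, add it to $\mathcal Q$ and retain the largest class of live leaves with a common value of $\lfloor\langle u,y\rangle/\xi\rfloor$. This divides $|\mathcal L|$ by at most $J=2+2G/\xi$. The projections of any two live leaves onto $\operatorname{span}\mathcal Q$ differ by at most $\xi\sqrt{2m}\le\delta$.

To *extract* a direction when $|\mathcal L|\ge2$, walk from the root, always choosing a child with the most live leaves. The discarded children contain $|\mathcal L|-1$ live leaves in total. So at some node both children contain at least $|\mathcal L|/(2k)$ of them.

The vector at this node separates the two groups by $2\delta$. Its component orthogonal to $\mathcal Q$ separates them by at least $\delta$, and so does the normalization $u$ of that component. After possibly changing the sign of $u$, one group satisfies $\langle u,y\rangle\ge\delta/2$ throughout. Retain this group, pin $u$, and let $\theta\ge\delta/2$ be the value of $\langle u,y\rangle$ at one remaining leaf.

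We will perform $m$ extractions and at most $m$ further pins. Since $m\le k\le GD/\varepsilon$, we have $\log_2(2kJ^2)\le C\ell$. For small $c$, it follows that $2^k\ge2(2kJ^2)^m$, so all the operations are possible.

**The oracle.** Extract $(u_1,\theta_1)$, choose a unit vector $f_1\in\mathbb R^{2m}$, and give the method

$$
w_0=(\hat x+\beta u_1/\theta_1,\ 0).
$$

Assume that it makes exactly $R$ queries, and regard its output as query $m-1$. Write query $t$ as $w_0+(x_t,s_t)$. On receiving it:

1. Pin the normalized component of $x_t$ orthogonal to $\mathcal Q$, if that component is nonzero.
2. Extract $(u_{t+1},\theta_{t+1})$.
3. Choose a unit vector $f_{t+1}$ orthogonal to $f_1,\dots,f_t,s_1,\dots,s_t$.

For $i\le m$ define

$$
a_i=(u_i/\theta_i,0),\qquad b_i=(0,f_i/\theta_i),\qquad e_i=a_{i+1}-a_i+b_{i+1}+b_i,
$$

where $a_{m+1}=b_{m+1}=0$. The $e_i$ are pairwise orthogonal, because $\|a_i\|=\|b_i\|$, and $\|e_i\|\le4/\delta$. Let

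$$
V=w_0+\operatorname{span}(e_1,\dots,e_m),\qquad \mathcal C=V\cap(w_0+DB).
$$

The vector $(x_t,s_t)$ is orthogonal to every $e_i$ with $i>t$. Its projection is therefore determined by $e_1,\dots,e_t$, which are known after step $t$. Projection onto $\mathcal C$ is projection onto $V$ followed by radial scaling about $w_0$. So we can answer every query consistently with the final instance.

**The error.** The point $w^*=w_0+\beta\sum_ie_i$ lies within $4\beta\sqrt m/\delta=D$ of $w_0$. It is feasible, and its first block is $\hat x$.

Suppose that the output $(x,s)$ is feasible. Then it lies in $w_0+\operatorname{span}(e_1,\dots,e_{m-1})$. For $\tilde y=\sum_i\theta_iu_i$, the vector $(\tilde y,0)$ is orthogonal to $e_1,\dots,e_{m-1}$. Hence $\langle\tilde y,x-\hat x\rangle=\beta$.

Moreover, $x-\hat x\in\operatorname{span}(u_1,\dots,u_m)$ and $\|x-\hat x\|\le2D$. A live leaf $y$ has $|\langle u_i,y\rangle-\theta_i|\le\xi$ for all $i$, so

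$$
F(x)-F(\hat x)\ge\langle y,x-\hat x\rangle-\varepsilon\ge\beta-2D\xi\sqrt m-\varepsilon=\tfrac34\beta-\varepsilon\ge2\varepsilon.\qquad∎
$$

## E Appendix for Section 6

*Proof of Proposition 6.1.* Put $\delta=r/\sqrt k$, so that $(D\delta/\varepsilon)^2=k$.

(1) The ball contains a $k$-dimensional cube of half-side $\delta$. Thus the first term in the definition of $N_F$ is at least $k$ at scales up to $\delta$, and the second is at least $k$ at larger scales.

(2) By Lemma A.3 we may assume that $k\le2GD/\varepsilon$. Let $T=\mathrm{sfat}(\partial_\varepsilon F(x),\delta)\le e^\ell$. Lemma A.1 gives $T\log2\le k+H_T(rB,\delta)\le C\ell k$. ∎

*Proof of Corollary 6.1.* We use Proposition 6.1 and Theorem 2.1.

(1) The ball $GB$ is covered by $e^{Cd\ell}$ balls of radius $\varepsilon/D$, so $N_F=\widetilde O(d)$ for every objective. For the Euclidean norm, $\partial F(0)=GB$ gives the lower bound, and Lemma A.3 gives the remaining upper bound.

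For the maximum norm, all approximate subdifferentials lie in $\partial F(0)=\{\|y\|_1\le G\}$. This set contains a $k$-dimensional ball of radius $G/\sqrt k$ for every $k\le d$. By Lemma A.1(5), it is covered by $(2d)^k$ balls of that radius. The equation $G/\sqrt k=\varepsilon k/D$ gives the exponent $2/3$.

(2) If $y\in\partial_\varepsilon F(x)$, then $\langle y-\nabla F(x),u\rangle\le\varepsilon+\frac12u^\top Hu$ for all $u$. Optimizing the length of $u$ gives

$$
\partial_\varepsilon F(x)\subset GB\cap\big(\nabla F(x)+\sqrt{2\varepsilon}\,H^{1/2}B\big).
$$

Discretizing the first $j-1$ eigendirections covers this set by $e^{Cj\ell}$ balls of radius $\varepsilon/D+\sqrt{2\varepsilon\lambda_j}$. This proves the first bound. The second follows from $\lambda_j\le\operatorname{tr}H/j$.

(3) At a given $x$, take nearly optimal scales $\delta_1,\delta_2$ for the two summands, and put $\delta=\max\{\delta_1,\delta_2,\varepsilon/D\}$. Lemmas A.2(3) and A.1(6), applied at scale $4\delta$, give $N_{F_1+F_2}\le C\ell(1+N_{F_1}+N_{F_2})$. ∎

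*Proof of Proposition 6.2.* Write $F(x)=\max_\sigma\langle y_\sigma,x\rangle$, where each $y_\sigma$ is a unit vector. All approximate subdifferentials lie in $Y=\partial F(0)=\operatorname{conv}\{y_\sigma\}$. The coordinate vectors form a tree of depth $k$ that is shattered with margin $k^{-1/2}=\varepsilon\sqrt k/D$. As in Proposition 6.1(1), $N_F(\varepsilon)\ge k$.

Now put $\delta=k^{-2/3}$ and suppose that $Y$ shatters fixed vectors $v_1,\dots,v_j$ with margin $\delta$. Then $j\le\delta^{-2}$. Give node $u$ the mass $\sum_iv_i(u)^2$, and call it heavy if its subtree has mass at least $\delta^2/4$. There are at most $4jk/\delta^2$ heavy nodes, and every ancestor of a heavy node is heavy.

Truncate each $y_\sigma$ to the heavy nodes. By Cauchy–Schwarz, each $\langle v_i,y_\sigma\rangle$ changes by less than $\delta/2$. There are at most $1+8jk/\delta^2$ distinct truncations, and their hull shatters the same vectors with margin $\delta/2$. Lemma A.1(2,5) gives $j=O(k^{2/3}\log k)$. Finally, $(D\delta/\varepsilon)^2=k^{2/3}$. ∎

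*Proof of Corollary 6.2.* Let $f_1,\dots,f_n$ be the local functions. On $\mathbb R^{nd}$ put $h(w)=\frac1n\sum_if_i(\sqrt n\,w^{(i)})$. This function is $G$-Lipschitz, and its proximal map splits across the devices. Take

$$
Y=GB,\qquad X=\mathcal C=\{(x,\dots,x)/\sqrt n:\|x\|_1\le D\}.
$$

The set $X$ is the hull of $2d$ points of norm $D$. Put $k=(GD/\varepsilon)^{2/3}$, $\delta'=D/k$ and $\delta=\varepsilon/(8\ell^4\delta')$. Then $G/\delta=8\ell^4\sqrt k$, so the diameter conditions of Theorem 3.2 hold. By Lemma A.1, both $\mathrm{sfat}(X,\delta')$ and $\mathrm{sfat}(Y,\delta)$ are $\widetilde O(k)$. The server runs DP-Cut and contacts the devices only to compute $q_t$. Theorem 3.2 gives the claim. ∎
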